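# Stochastic Power Control with Anchoring and Averaging: SIR Convergence Rates without a Feasibility Margin

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed uplink power control is studied for a static cellular network with fixed linear or decision feedback receivers and feasible signal-to-interference ratio (SIR) targets. Symbols are sub-Gaussian and decision feedback is perfect. Das and Varanasi showed that averaging gives mean-square error of order $1/n$ after $n$ updates, if the step size is small enough for the network and the powers stay bounded. We add one local operation, a weak pull in decibels toward a stored power, and use a step-size schedule that needs no knowledge of the interference. After a burn-in, the relative SIR errors of all $K$ users at the averaged powers are of order $n^{-1/2}$ with high probability. For bounded targets, the burn-in and the remaining factors are polylogarithmic in $K$, $n$ and the initial power mismatch ratio. The feasibility margin does not otherwise enter. The algorithm can simultaneously attain the Polyak–Juditsky limiting mean-square error, with no boundedness assumption. The finite-time rate is optimal up to logarithmic factors, even among centralized controllers whose powers stay in a fixed range. In contrast, plain averaging with any fixed step size that keeps powers positive has worst-case SIR error of order at least $n^{-1/3}/\ln n$.

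## I. INTRODUCTION AND SYSTEM MODEL

Stochastic power control algorithms seek the smallest powers that meet given SIR targets, using only noisy local measurements. They were developed for matched filters in [1] and for multiuser receivers in [2]. Das and Varanasi [3] (see also [4]) combined them with Ruppert–Polyak averaging [5], [6]. Theorem 3 of [3] states that, for a sufficiently small fixed step size, $n$ times the mean-square error (MSE) of the averaged powers has a finite positive limit. Its proof assumes that the powers remain bounded. A stronger guarantee is desirable for two reasons:

- The admissible step size, and the time at which the asymptotic rate takes hold, depend on how close the network is to infeasibility. No base station knows this margin.
- Quality of service concerns each user, whereas the total MSE is dominated by the strongest transmitters.

Finite-time bounds for averaged linear stochastic approximation have since been obtained in [7]–[9]. Their step sizes and remainder terms depend on the stability of the mean recursion. In [9], for example, they involve the solution of a Lyapunov equation.

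Bounds that need no stability margin come from the theory of nonexpansive maps. In the maximum norm, the cost of reaching residual $\varepsilon$ was reduced from about $\varepsilon^{-5}$ noisy evaluations [10] to about $\varepsilon^{-3}$ [11], [12]. This exponent is optimal for general maps in high dimension [11]. Variance reduction gives about $\varepsilon^{-2}$ when each sampled map is nonexpansive and can be evaluated at two points with the same noise [13]. A radio channel does not allow this, since each block of symbols is sent at one power vector.

In this paper we reach about $\varepsilon^{-2}$ with one local measurement per update, for all users simultaneously and for every feasible network (Theorem 1). The same algorithm, with suitable resets and averaging window, satisfies the conclusion of [3, Theorem 3] with an exact constant. It needs neither the boundedness assumption nor a network-dependent step size (Theorem 2). We also prove a nearly matching lower bound (Theorem 3) and show that tuning the fixed step size of [3] cannot give the same guarantee (Theorem 4).

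The argument uses the interference map in two coordinate systems. In decibels the map is nonexpansive, so anchoring forces the powers to vary slowly. In watts it is affine, so averaging removes the noise without bias.

We use the system model of [3]. There are $K$ users with fixed base assignments, signatures and path gains. Users are symbol-synchronous at their own base and may be asynchronous at other bases. Powers are updated once per block of $M=m+1\ge2$ symbols. In block $k$, user $j$ sends the symbols $x_j(k,1),\dots,x_j(k,M)$ at power $w_j(k-1)$. The initial vector $\mathbf w(0)>0$ is deterministic. The symbols are i.i.d. with unit variance and satisfy $Ee^{sx}\le e^{s^2/2}$ for all real $s$. Binary antipodal and Gaussian symbols both qualify.

## II. MULTIUSER RECEIVERS

Each base uses a linear or decision feedback receiver whose filters do not depend on the powers. As in [3], fed-back decisions are taken to be correct. The last interval of each block is discarded because it overlaps the next block. The soft output of user $i$ then has the form

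$$v_i(k,t)=\sum_{j=1}^K\sqrt{w_j(k-1)}\,\big[\alpha_{ij}x_j(k,t)+\beta_{ij}x_j(k,t+1)\big]+\eta_i(k,t),\qquad 1\le t\le m. \tag{1}$$

The coefficients collect the gains, signatures and filters, with $\alpha_{ii}\ne0$ and $\beta_{ii}=0$. A cancelled or decorrelated interferer has zero coefficients. The noise vectors $\boldsymbol\eta(k,t)$ are i.i.d., zero-mean Gaussian and independent of the symbols. Their components have variances $\sigma_i^2>0$ and may be correlated. Matched filters, decorrelators and their decision feedback versions all satisfy (1).

## III. OPTIMUM POWER CONTROL

Let $\gamma_i^*>0$ be the targets and put $\Gamma=\operatorname{diag}(\gamma_i^*)$. Define $D_i=\gamma_i^*/\alpha_{ii}^2$, $\mathbf D=\operatorname{diag}(D_i)$ and $b_i=D_i\sigma_i^2$. Let $\mathcal X$ have zero diagonal and off-diagonal entries $D_i(\alpha_{ij}^2+\beta_{ij}^2)$. The SIR of user $i$ is

$$\gamma_i(\mathbf w)=\gamma_i^*\,w_i/T_i(\mathbf w),\qquad T(\mathbf w)=\mathcal X\mathbf w+\mathbf b .$$

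The targets are feasible exactly when the spectral radius satisfies $\lambda_0(\mathcal X)<1$ [3, Theorem 1], which we assume throughout. With $\mathbf A=\mathbf I-\mathcal X$, the inverse $\mathbf A^{-1}$ is then nonnegative and the optimum powers are $\mathbf w^*=\mathbf A^{-1}\mathbf b$.

Products, quotients, powers and inequalities of vectors are componentwise. We measure the SIR error and the power error by

$$\mathcal E(\mathbf w)=\max_i\left|\frac{\gamma_i^*}{\gamma_i(\mathbf w)}-1\right|=\max_i\frac{|T_i(\mathbf w)-w_i|}{w_i},\qquad \mathcal P(\mathbf w)=\max_i\left|\frac{w_i}{w_i^*}-1\right| .$$

Define the sensitivity $H=\max_i(\mathbf A^{-1}\mathbf w^*)_i/w_i^*$. Since $\mathbf w^*-\mathbf w=\mathbf A^{-1}(T(\mathbf w)-\mathbf w)$, we have $\mathcal P\le H\mathcal E(1+\mathcal P)$. Hence

$$\mathcal P(\mathbf w)\le2H\mathcal E(\mathbf w)\quad\text{whenever } H\mathcal E(\mathbf w)\le\tfrac12. \tag{2}$$

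We also use Thompson's metric $d(\mathbf x,\mathbf y)=\max_i|\ln(x_i/y_i)|$ on positive vectors. Its use for interference maps is well known [14]. An affine map $F$ with nonnegative coefficients that preserves positivity is nonexpansive in $d$, because $\mathbf x\le e^r\mathbf y$ implies $F(\mathbf x)\le e^rF(\mathbf y)$ for $r\ge0$. The initial mismatch is

$$L=d(\mathbf w(0),\mathbf w^*).$$

## IV. DISTRIBUTED STOCHASTIC POWER CONTROL

The base of user $i$ measures $z_i(k)=m^{-1}\sum_{t=1}^m v_i(k,t)^2$. The basic step of [1]–[3] is

$$\mathbf u(k)=\mathbf w(k-1)+a_k\big[\mathbf D\mathbf z(k)-(\mathbf I+\Gamma)\mathbf w(k-1)\big], \tag{3}$$

and those papers set $\mathbf w(k)=\mathbf u(k)$.

Let $\mathcal F_k$ be generated by the first $k$ blocks, and put $Y(\mathbf w)=\Gamma\mathbf w+T(\mathbf w)$. By (1), the conditional mean of $\mathbf D\mathbf z(k)$ given $\mathcal F_{k-1}$ is $Y(\mathbf w(k-1))$. Define

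$$\mathbf Z(k)=\frac{\mathbf D\mathbf z(k)}{Y(\mathbf w(k-1))},\qquad \boldsymbol\xi(k)=(\mathbf Z(k)-\mathbf 1)\,Y(\mathbf w(k-1)).$$

Using the realized value of $\mathbf Z(k)$, define for every $\mathbf x>0$

$$F_k(\mathbf x)=\big(\mathbf I-a_k(\mathbf I+\Gamma)\big)\mathbf x+a_k\mathbf Z(k)Y(\mathbf x),\qquad \bar F_k(\mathbf x)=(1-a_k)\mathbf x+a_kT(\mathbf x). \tag{4}$$

Then $\mathbf u(k)=F_k(\mathbf w(k-1))=\bar F_k(\mathbf w(k-1))+a_k\boldsymbol\xi(k)$. Both maps are nonexpansive in $d$ when $a_k(1+\gamma_i^*)<1$ for all $i$. Only the analysis evaluates $F_k$ at points other than $\mathbf w(k-1)$.

**Lemma 1:** For $N<k\le N'$, let $\mathbf q(k)\ge0$ be $\mathcal F_{k-1}$-measurable with $\mathbf 1^T\mathbf q(k)\le s_k$, where each $s_k$ is $\mathcal F_N$-measurable. For any $\ell>0$, with probability at least $1-2e^{-\ell}$,

$$\Big|\sum_k\mathbf q(k)^T(\mathbf Z(k)-\mathbf 1)\Big|\le8\Big(\sqrt{\tfrac{\ell}{m}\textstyle\sum_k s_k^2}+\tfrac{\ell}{m}\max_k s_k\Big).$$

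**Proof:** Condition on $\mathcal F_{k-1}$, and let $V$ be $v_i(k,t)$ scaled to unit variance. Then $Ee^{sV}\le e^{s^2/2}$. Comparing the $s^4$ terms in $E\cosh(sV)\le e^{s^2/2}$ gives $EV^4\le3$. Integrating over a Gaussian $s$ gives $Ee^{\lambda V^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. For negative $\lambda$, use $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Together these yield $Ee^{\lambda(V^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$.

The outputs at odd $t$ are independent, as are those at even $t$. By Cauchy–Schwarz,

$$E[e^{\lambda(Z_i(k)-1)}\mid\mathcal F_{k-1}]\le e^{4\lambda^2/m},\qquad|\lambda|\le m/8. \tag{5}$$

By convexity, the $k$th summand has conditional moment generating function at most $e^{4\lambda^2s_k^2/m}$ when $|\lambda|s_k\le m/8$. Multiply these bounds and apply Chernoff's inequality, given $\mathcal F_N$, with $|\lambda|=\min\{(m\ell/(4\sum s_k^2))^{1/2},\,m/(8\max s_k)\}$. ∎

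## V. STOCHASTIC POWER CONTROL WITH ANCHORING AND AVERAGING

Halpern [15] introduced fixed-point iterations that pull each iterate toward a stored point, the anchor. Anchors have been combined with small stochastic steps in Euclidean settings, for example in [16]. We apply the anchor geometrically and average arithmetically.

Fix $\delta\in(0,1)$ and $g\ge1+\max_i\gamma_i^*$, and set

$$\ell_k=\ln\frac{10Kk^2}{\delta},\qquad \psi_k=\sqrt{\frac{k\ell_k}{m}}+\frac{\ell_k}{m},\qquad a_k=\frac1{g(2+128\psi_k)},\qquad\theta_k=\frac4{k+4}. \tag{6}$$

Choose a fixed, possibly empty, set of reset times $\mathcal R\subseteq\{1,2,4,8,\dots\}$. The anchor is $\mathbf c(k)=\mathbf w(\tau)$, where $\tau$ is the largest element of $\{0\}\cup\mathcal R$ below $k$. The algorithm consists of (3) followed by

$$\mathbf w(k)=\mathbf c(k)^{\theta_k}\,\mathbf u(k)^{1-\theta_k}, \tag{7}$$

$$\tilde{\mathbf w}(n)=\frac1{n-\nu}\sum_{k=\nu}^{n-1}\mathbf w(k). \tag{8}$$

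As in [3], $\mathbf w(k)$ is transmitted during adaptation and $\tilde{\mathbf w}(n)$ is the output. Beyond the information used in [3], a user needs only $g$, $\delta$ and $K$. Any common upper bound may replace $K$ in (6). Put

$$\Lambda_n=L+4+4\,|\mathcal R\cap[1,n)| .$$

Our main result is the following.

**Theorem 1:** There are absolute constants $C_0$ and $C$ with the following property. For every feasible network of the form (1) and every $\mathbf w(0)>0$, with probability at least $1-\delta$:

(a) $d(\mathbf w(n),\mathbf w^*)\le\Lambda_n$ for all $n$.

(b) For all $n$ and all powers of two $\nu$ with $C_0\Lambda_n^3\ell_n\le\nu\le n/2$,

$$\mathcal E(\tilde{\mathbf w}(n))\le\varepsilon_{n,\nu}:=Cg\Lambda_n\left(\sqrt{\frac{\ell_n}{m\nu}}+\frac1\nu\right). \tag{9}$$

If also $H\varepsilon_{n,\nu}\le1/2$, then $\mathcal P(\tilde{\mathbf w}(n))\le2H\varepsilon_{n,\nu}$.

For example, take no resets and $n/4<\nu\le n/2$. For fixed $m$ and $g$, the SIR error after the burn-in is $O\big((1+L)\sqrt{\ln(Kn/\delta)/n}\big)$. The interference matrix enters only through the logarithmic quantity $L$.

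The proof uses two lemmas. Since $\ell_k$ increases and $\ell_k/k$ decreases,

$$ga_k\le\tfrac12,\qquad a_k\text{ decreases},\qquad ka_k\text{ increases},\qquad\psi_j\le2\psi_k\ \text{ for } j\le2k. \tag{10}$$

Call the integer intervals $(0,1],(1,2],(2,4],(4,8],\dots$ *stages*. On a stage $(N,N']$ the anchor is a constant, $\mathcal F_N$-measurable vector $\mathbf c$. Put $\pi_k=\prod_{j=N+1}^k(1-\theta_j)$. Then $\pi_{N'}\le1/3$, because the product is $1/5$ on the first stage and at most $(1+2/N)^{-N}$ on the others.

The first lemma shows that the noisy powers follow any slowly moving noiseless trajectory.

**Lemma 2:** Fix a stage $(N,N']$ and positive $\mathcal F_N$-measurable vectors $\mathbf c'$ and $\mathbf h(N)$. For $k$ in the stage define

$$\mathbf f(k)=\bar F_k(\mathbf h(k-1)),\qquad\mathbf h(k)=(\mathbf c')^{\theta_k}\mathbf f(k)^{1-\theta_k},\qquad r_k=d(\mathbf f(k),\mathbf h(k-1)). \tag{11}$$

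Outside an event of probability at most $2K(N'-N)e^{-\ell_{N'}}$, the condition $\psi_{N'}\max_kr_k\le1/64$ implies, throughout the stage,

$$d(\mathbf w(k),\mathbf h(k))\le\pi_k\,d(\mathbf w(N),\mathbf h(N))+(1-\pi_k)\,d(\mathbf c,\mathbf c')+\tfrac32. \tag{12}$$

**Proof:** Set $\mathbf y(N)=\mathbf 1$ and $\mathbf y(k)=F_k(\mathbf h(k-1)\mathbf y(k-1))/\mathbf f(k)$. By (4),

$$\mathbf y(k)-\mathbf 1=\mathbf P_k(\mathbf y(k-1)-\mathbf 1)+\mathbf q(k)(\mathbf Z(k)-\mathbf 1), \tag{13}$$

where

$$\mathbf P_k=\operatorname{diag}(\mathbf f(k))^{-1}(\mathbf I-a_k\mathbf A)\operatorname{diag}(\mathbf h(k-1)),\qquad\mathbf q(k)=\frac{a_kY(\mathbf h(k-1)\mathbf y(k-1))}{\mathbf f(k)}.$$

The matrices $\mathbf P_k$ are nonnegative and $\mathcal F_N$-measurable, with row sums at most one. Also,

$$\frac{a_kY_i(\mathbf h(k-1))}{f_i(k)}=1-\big(1-a_k(1+\gamma_i^*)\big)\frac{h_i(k-1)}{f_i(k)}\le1-(1-ga_k)e^{-r_k}\le ga_k+r_k. \tag{14}$$

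Let $s=1/(16\psi_{N'})$. Let $\mathbf y'$ solve (13) from $\mathbf y'(N)=\mathbf 1$, with each $q_i(k)$ replaced by $\min\{q_i(k),s\}$. After unrolling the recursion, $y_i'(k)-1$ is a sum of the form in Lemma 1 with all bounds equal to $s$. Outside an event of the stated probability, therefore, $|y_i'(k)-1|\le8s\psi_{N'}=1/2$ for all $i$ and $k$.

By (6) and (10), $ga_k\psi_{N'}\le1/64$. Under the condition on $r_k$, (14) shows that $\mathbf y(k-1)\le2\cdot\mathbf 1$ implies $q_i(k)\le2(ga_k+r_k)\le s$. Induction gives $\mathbf y=\mathbf y'$, and so $d(\mathbf y(k),\mathbf 1)\le\ln2$.

The vector $\hat{\mathbf h}(k)=\mathbf h(k)\mathbf y(k)$ satisfies

$$\hat{\mathbf h}(k)=(\mathbf c'\mathbf y(k))^{\theta_k}F_k(\hat{\mathbf h}(k-1))^{1-\theta_k}.$$

Comparing with (7) and using the nonexpansiveness of $F_k$,

$$d(\mathbf w(k),\hat{\mathbf h}(k))\le(1-\theta_k)\,d(\mathbf w(k-1),\hat{\mathbf h}(k-1))+\theta_k\big(d(\mathbf c,\mathbf c')+\ln2\big).$$

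Iterate this inequality, add $d(\hat{\mathbf h}(k),\mathbf h(k))\le\ln2$, and use $2\ln2<3/2$. ∎

From now on, $\mathbf h$ denotes the trajectory (11) that starts at $\mathbf h(0)=\mathbf w(0)$ and uses the actual anchors $\mathbf c(k)$. Its values on each stage are determined at the start of that stage. The next lemma adapts the $O(1/k)$ estimate of Sabach and Shtern [17] to varying step sizes and anchors.

**Lemma 3:** Suppose $d(\mathbf c(k),\mathbf w^*)\le\Lambda$ for $1\le k\le n$. Then, for these $k$,

$$d(\mathbf h(k),\mathbf w^*)\le\Lambda,\qquad\omega_k:=d(\mathbf h(k),\mathbf h(k-1))\le\frac{120\Lambda}k,\qquad r_k\le\frac{128\Lambda}k .$$

**Proof:** Each $\bar F_k$ is nonexpansive and fixes $\mathbf w^*$, and $\mathbf h(0)=\mathbf c(1)$. By induction, $\mathbf f(k)$ and $\mathbf h(k)$ lie within $\Lambda$ of $\mathbf w^*$. In particular, $\omega_1\le2\Lambda$ and $r_k\le\omega_k+2\Lambda\theta_k$.

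For $k\ge2$ let $t=1-a_k/a_{k-1}$, so that $0\le t\le1/k$. Then

$$\bar F_k(\mathbf h(k-2))=(1-t)\mathbf f(k-1)+t\,\mathbf h(k-2).$$

We have $\mathbf h(k-2)\le2\mathbf f(k-1)$, and $|\ln(1-t+tx)|\le2t|\ln x|$ for $0<x\le2$. It follows that $d(\mathbf f(k),\mathbf f(k-1))\le\omega_{k-1}+2r_{k-1}/k$. Subtracting the formulas for $\ln\mathbf h(k)$ and $\ln\mathbf h(k-1)$ gives

$$\omega_k\le(1-\theta_k)\Big(\omega_{k-1}+\frac{2r_{k-1}}k\Big)+2\Lambda(\theta_{k-1}-\theta_k)+2\Lambda\theta_k1_{\{k-1\in\mathcal R\}}.$$

Substitute the bound on $r_{k-1}$ and put $\Omega_k=(k+3)(k+4)\omega_k$. This yields

$$\Omega_k\le\Omega_{k-1}+24\Lambda+8\Lambda(k+3)1_{\{k-1\in\mathcal R\}}.$$

Since $\Omega_1\le40\Lambda$ and $\sum_{\tau\in\mathcal R,\,\tau<k}(\tau+4)\le10k$, we obtain $\Omega_k\le120\Lambda k$. The bounds on $\omega_k$ and $r_k$ follow. ∎

**Proof of Theorem 1:** In this proof $C$ denotes absolute constants, and we take $C_0=2^{30}$.

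*Step 1: the good event.* On every stage apply Lemma 2 twice: to the constant trajectory $\mathbf w^*$ with $\mathbf c'=\mathbf w^*$, and to $\mathbf h$ with $\mathbf c'=\mathbf c$.

Next put $\mathbf U(k)=e^8Y(\mathbf h(k-1))$. For each user $i$ and each time $n'$, lying in the stage $(N,N']$, apply Lemma 1 with $s_k=U_i(k)$ and $\ell=\ell_{n'}$ to

$$\sum_{k=N+1}^{n'}\min\{Y_i(\mathbf w(k-1)),U_i(k)\}\,(Z_i(k)-1). \tag{15}$$

The total failure probability is at most $6K\sum_ke^{-\ell_k}<\delta$. We work on the complementary event.

*Step 2: boundedness.* For the constant trajectory, $r_k=0$. By (12), the excess $x_k=d(\mathbf w(k),\mathbf w^*)-d(\mathbf c,\mathbf w^*)$ satisfies $x_k\le\pi_kx_N+3/2$. It is zero at the time the anchor is set. Until the next reset it is therefore at most $9/4$ at the ends of stages, and less than $4$ at all times. Induction over resets proves (a), and also gives $d(\mathbf c(k),\mathbf w^*)\le\Lambda_k$.

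*Step 3: tracking.* Fix $n$ and $\nu$ as in (b), and write $\Lambda=\Lambda_n$, $\ell=\ell_n$. Let $N_1$ be the smallest power of two not below $\nu/\Lambda$. Consider a stage $(N,2N]$ with $N_1\le N<n$. All anchors through time $2N$ lie within $\Lambda$ of $\mathbf w^*$, and $\ell_N\le\ell\le N$. Lemma 3 gives

$$\psi_{2N}\max_kr_k\le4\sqrt{N\ell}\cdot\frac{128\Lambda}N\le512\sqrt{\frac{\Lambda^3\ell}\nu}\le\frac1{64}.$$

Thus (12) applies to $\mathbf h$ on all these stages. At time $N_1$ the distance between $\mathbf w$ and $\mathbf h$ is at most $2\Lambda$. By time $\nu$ its contribution has been multiplied by at most $N_1/\nu\le2/\Lambda$. The additive terms total less than $4$, as in Step 2. Hence

$$d(\mathbf w(k),\mathbf h(k))\le8,\qquad\nu\le k\le n. \tag{16}$$

Let $\mathbf S=(n-\nu)\tilde{\mathbf w}(n)$. For each $k\in[\nu,n]$, at least $\lfloor k/(128\Lambda)\rfloor$ indices $j\in[\nu,n-1]$ satisfy $|j-k|\le k/(128\Lambda)$. For these indices, Lemma 3 gives $d(\mathbf h(j),\mathbf h(k))\le1$, and (16) then gives $\mathbf w(j)\ge e^{-17}\mathbf w(k)$. So no iterate dominates the sum:

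$$\mathbf w(k)\le C\frac\Lambda k\,\mathbf S,\qquad\nu\le k\le n. \tag{17}$$

*Step 4: averaging.* Put $\boldsymbol\Delta(k)=\mathbf w(k)-\mathbf u(k)$. Divide (3) by $a_k$ and sum by parts over $\nu<k\le n$. Because $T$ is affine,

$$(n-\nu)\big(T(\tilde{\mathbf w})-\tilde{\mathbf w}\big)=\frac{\mathbf w(n)}{a_n}-\frac{\mathbf w(\nu)}{a_\nu}-\sum_k\Big(\frac1{a_k}-\frac1{a_{k-1}}\Big)\mathbf w(k-1)-\sum_k\frac{\boldsymbol\Delta(k)}{a_k}-\sum_k\boldsymbol\xi(k). \tag{18}$$

Define $\kappa=\Lambda/(\nu a_\nu)$. By (6) and the lower bound on $\nu$,

$$\kappa\le Cg\Lambda\Big(\sqrt{\frac{\ell}{m\nu}}+\frac1\nu\Big)\le Cg. \tag{19}$$

By (10), $0\le a_k^{-1}-a_{k-1}^{-1}\le(ka_k)^{-1}\le(\nu a_\nu)^{-1}$. Together with (17), this bounds the first three terms of (18) in absolute value by $C\kappa\mathbf S$.

For the fourth term, (7) gives $\mathbf u(k)=\mathbf w(k)(\mathbf w(k)/\mathbf c(k))^{4/k}$. Thus $|\boldsymbol\Delta(k)|\le C\Lambda\mathbf w(k)/k$, and this term is also at most $C\kappa\mathbf S$.

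For the last term, (14), (16), (19) and Lemma 3 give

$$Y(\mathbf w(k-1))\le\mathbf U(k)\le e^8(g+r_k/a_k)\,\mathbf f(k)\le Cg\,\mathbf w(k-1),\qquad\nu<k\le n.$$

The truncation in (15) is therefore inactive. On the part of a stage $(N,2N]$ that lies in $(\nu,n]$, (17) gives

$$\max_k U_i(k)\le Cg\Lambda S_i/N,\qquad\sum_kU_i(k)^2\le Cg^2\Lambda S_i^2/N.$$

Since $\Lambda\ell\le mN$, the sum of $\xi_i(k)$ over this part is at most $Cg\sqrt{\Lambda\ell/(mN)}\,S_i$ in absolute value. Summing over $N=\nu,2\nu,\dots$ gives $Cg\sqrt{\Lambda\ell/(m\nu)}\,S_i$.

Dividing (18) by $\mathbf S$ proves (9). The bound on $\mathcal P$ follows from (2). ∎

Occasional resets remove the asymptotic bias of the anchor. Let $\Sigma(\mathbf w)$ be the covariance matrix of $\mathbf D\mathbf z$ for a block sent at powers $\mathbf w$.

**Theorem 2:** Let $\mathcal R=\{2^{2^j}:j\ge0\}$, and let $\nu=\nu(n)\ge1$ satisfy $\nu/n\to0$. For every feasible network of the form (1) and every $\mathbf w(0)>0$,

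$$\lim_{n\to\infty}nE\big[(\tilde{\mathbf w}(n)-\mathbf w^*)(\tilde{\mathbf w}(n)-\mathbf w^*)^T\big]=\mathbf A^{-1}\Sigma(\mathbf w^*)\mathbf A^{-T}. \tag{20}$$

**Proof:** Here constants may depend on everything except the time indices. Write $\|\cdot\|_p$ for the $L^p$ norm of a random vector. Note that $a_k$ has order $(k\ln k)^{-1/2}$.

*Step 1: moments.* Let $\boldsymbol\phi=\mathbf A^{-T}\mathbf 1\ge\mathbf 1$, $\mu=1/\max_i\phi_i$ and $V=\boldsymbol\phi^T\mathbf w(k-1)$. Then

$$0\le\boldsymbol\phi^T\bar F_k(\mathbf w(k-1))\le(1-\mu a_k)V+Ca_k.$$

By (5), all conditional moments of $Z_i(k)$ are bounded. For even $p$, binomial expansion and convexity give, for large $k$,

$$E[(\boldsymbol\phi^T\mathbf u(k))^p\mid\mathcal F_{k-1}]\le(1-\mu a_k)V^p+Ca_k+Ca_k^2(1+V^p)\le(1-\mu a_k/2)V^p+Ca_k.$$

Also $\mathbf w(k)\le(1-\theta_k)\mathbf u(k)+\theta_k\mathbf c(k)$, and $\mathbf c(k)$ is an earlier iterate. Convexity and induction show that $\sup_kE(\boldsymbol\phi^T\mathbf w(k))^p<\infty$.

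Next, let $\ln^-x=\max\{0,-\ln x\}$. By (3), (7) and convexity, $\ln^-w_i(k)$ is at most a deterministic convex combination of

$$\ln^-c_i(k),\qquad\ln^-w_i(k-1),\qquad\ln^-\big(D_iz_i(k)/(1+\gamma_i^*)\big).$$

The last quantity is bounded in every $L^p$, uniformly in $k$. Indeed, $z_i(k)\ge v_i(k,1)^2/m$, and the Gaussian noise gives $v_i(k,1)$ a uniformly bounded density. By induction, $\mathbf w(k)$, $\mathbf u(k)$, $\mathbf c(k)$ and their logarithms are bounded in every $L^p$.

*Step 2: the unaveraged error.* By the mean value theorem, omitting the argument $k$,

$$|\Delta_i|\le\theta_k\max\{u_i,c_i\}\,|\ln(u_i/c_i)|\le\theta_k|u_i-c_i|\big(1+|\ln(u_i/c_i)|\big). \tag{21}$$

Hence $\|\boldsymbol\Delta(k)\|_2\le C/k$. The error $\mathbf e(k)=\mathbf w(k)-\mathbf w^*$ obeys

$$\mathbf e(k)=(\mathbf I-a_k\mathbf A)\mathbf e(k-1)+a_k\boldsymbol\xi(k)+\boldsymbol\Delta(k).$$

Since $\lambda_0(\mathcal X)<1$, there is an inner-product norm in which $\mathcal X$ has norm at most $1-\mu'$ for some $\mu'>0$. Let $x_k$ be the mean square of $\mathbf e(k)$ in that norm. Martingale orthogonality and Young's inequality give

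$$x_k\le(1-\mu'a_k)x_{k-1}+Ca_k^2+\frac C{k^2a_k}\le(1-\mu'a_k)x_{k-1}+Ca_k^2.$$

As $a_{k-1}/a_k=1+o(a_k)$, induction gives $x_k\le Ca_k$.

*Step 3: the anchor is negligible.* For $k\ge3$, the current anchor was set at a time $\tau\ge\sqrt k$. Step 2 gives $\|\mathbf u(k)-\mathbf c(k)\|_2\le Ck^{-1/8}$. Interpolating with the bounded $L^6$ norm gives $\|\mathbf u(k)-\mathbf c(k)\|_3\le Ck^{-1/16}$. Hölder's inequality in (21) now yields $\|\boldsymbol\Delta(k)\|_2\le Ck^{-17/16}$.

*Step 4: the limit.* The left side of (18) equals $-(n-\nu)\mathbf A(\tilde{\mathbf w}-\mathbf w^*)$. The sum of the first three terms on the right is unchanged when $\mathbf w$ is replaced by $\mathbf e$, so it is $O((n\ln n)^{1/4})$ in $L^2$. The fourth term is $O(n^{7/16}\sqrt{\ln n})$ in $L^2$. Both are $o(\sqrt n)$.

The last term has covariance $\sum_kE\,\Sigma(\mathbf w(k-1))$. The function $\Sigma$ is continuous and grows at most quadratically. Steps 1 and 2 therefore give $E\,\Sigma(\mathbf w(k))\to\Sigma(\mathbf w^*)$, and (20) follows. ∎

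The limit in (20) is the covariance of Polyak and Juditsky [6]. Its trace is finite and positive, which gives the conclusion of [3, Theorem 3]. With the resets of Theorem 2 and $\nu$ a power of two of order $n/\ln\ln n$, both theorems hold for the same output. The cost in (9) is a factor $O((\ln\ln n)^{3/2})$.

## VI. EXAMPLES AND LOWER BOUNDS

Our examples are *scalar networks*. These have one user per cell, synchronous Gaussian symbols, common target $\gamma_i^*=4$, and independent noises of variance $1/4$:

$$v_i=\sqrt{w_i}\,x_i+\tfrac12\sum_{j\ne i}\sqrt{\mathcal X_{ij}w_j}\,x_j+\eta_i .$$

Here $\mathbf b=\mathbf 1$, and $mZ_i(k)$ is conditionally $\chi^2_m$. A *pair with load* $\rho$ consists of two users that interfere only with each other, with $\mathcal X_{12}=\mathcal X_{21}=\rho$. Its optimum powers and its sensitivity all equal $1/(1-\rho)$.

**Example 1:** Independent pairs limit the speed of centralized control.

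**Theorem 3:** Let $K$ be even, $H_0\ge2$, $R>0$, $0<\varepsilon\le1/12$ and $0<\delta\le1/8$. There is a family of feasible $K$-user scalar networks, with a common $\mathbf w(0)$, $L\le1$ and $H\le H_0$, for which the following holds. Consider any controller that sees all soft outputs (1) and adaptively chooses powers with $d(\mathbf w(k),\mathbf w(0))\le R$. If its output after $n$ blocks has $\mathcal P\le\varepsilon$ with probability at least $1-\delta$ on every network of the family, then

$$mn\ge c_R\,H_0^2\,\varepsilon^{-2}\ln(K/\delta), \tag{22}$$

where $c_R>0$ depends only on $R$. For $H_0=2$, the same holds with $\mathcal E$ in place of $\mathcal P$.

**Proof:** We use the standard change-of-measure argument. Network $0$ consists of $K/2$ pairs with load $\rho_0=1-1/H_0$. In network $j$, the load of pair $j$ is lowered by $\Delta=6\varepsilon/H_0$. Its optimum powers become $H_0/(1+6\varepsilon)$, and its load remains at least $1/4$. Take $\mathbf w(0)=H_0\mathbf 1$.

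No output is successful for two of these networks. For $\mathcal P$, this follows from $(1-\varepsilon)(1+6\varepsilon)>1+\varepsilon$. For $\mathcal E$, success at both loads of a pair requires $\Delta w_2/w_1\le2\varepsilon$ and $\Delta w_1/w_2\le2\varepsilon$, which is impossible when $\Delta=3\varepsilon$.

Let $P_j$ be the law of the experiment on network $j$. For some $j\ge1$, the success event of network $j$ has $P_0$-probability at most $2\delta/K$. Its $P_j$-probability is at least $1-\delta$. By data processing,

$$\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\ln\frac K{2\delta}-\ln2\ge\tfrac38\ln\frac K\delta .$$

In one symbol interval, the outputs of pair $j$ are zero-mean Gaussian with covariance

$$\mathbf C_\rho=\mathbf B_\rho\operatorname{diag}(w_1,w_2)\mathbf B_\rho^T+\tfrac14\mathbf I,\qquad\mathbf B_\rho=\begin{pmatrix}1&\sqrt\rho/2\\ \sqrt\rho/2&1\end{pmatrix}.$$

Its eigenvalues are at least $e^{-R}H_0/4$. The difference $\mathbf G=\mathbf C_{\rho_0}-\mathbf C_{\rho_0-\Delta}$ has norm at most $Ce^RH_0\Delta$. The divergence per interval is bounded by the symmetrized divergence

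$$\tfrac12\operatorname{tr}\big(\mathbf C_{\rho_0}^{-1}\mathbf G\,\mathbf C_{\rho_0-\Delta}^{-1}\mathbf G\big)\le Ce^{4R}\Delta^2 .$$

The chain rule gives $\mathrm{KL}(P_j\|P_0)\le Ce^{4R}mn\Delta^2$, and (22) follows. ∎

With no resets and $L\le1$, our algorithm satisfies $d(\mathbf w(k),\mathbf w(0))\le6$ on the event of Theorem 1. Clipping it to that range preserves its guarantee, so it belongs to the class covered by Theorem 3. For fixed $m$, the upper and lower bounds then agree except that $\ln(Kn/\delta)$ replaces $\ln(K/\delta)$. They match up to a constant when $n$ is bounded by a fixed power of $K/\delta$.

**Example 2:** A chain of cells and a heavily loaded pair place conflicting demands on a fixed step size. Consider the algorithm of [3], namely $\mathbf w(k)=\mathbf u(k)$ and $a_k=a$, with output (8). The choice $\nu=0$ is the one in [3]. In a scalar network, positivity of the powers is guaranteed only for $a\le1/5$.

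**Theorem 4:** Fix $m$. There is $c>0$ such that the following holds for all sufficiently large $n$, every $a\in(0,1/5]$ and every $0\le\nu\le n/2$. For some feasible scalar network and initial vector with $K\le n$ and $L\le3\ln n$, the fixed-step algorithm satisfies

$$\mathcal E(\tilde{\mathbf w}(n))\ge c\,n^{-1/3}/\ln n$$

with probability at least $1/2$.

**Proof:** Let $c_0>0$ be a sufficiently small absolute constant.

*Case 1: $a\le c_0n^{-1/3}$.* Take $K=n$, with $\mathcal X_{i,i-1}=1$ and all other entries zero. Then $w_i^*=i$. Start from $\mathbf w^*$ with $n^2$ added to the first power.

If $an<400$, then $w_1(k)\ge(1-5a)^nn^2\ge c'n^2$ for all $k\le n$, while $T_1\equiv1$. Thus $\mathcal E\ge1/2$ for large $n$. We may therefore assume $an\ge400$.

Let $B_k$ count the successes in the first $k$ of a sequence of Bernoulli($a$) trials, and let $G_k(l)=P(B_k=l)$. The $(i,l)$ entry of $(\mathbf I-a\mathbf A)^k$ is $G_k(i-l)$. Hence $\mathbf e(k)=\mathbf w(k)-\mathbf w^*$ satisfies

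$$e_i(k)=n^2G_k(i-1)+a\sum_{t=1}^k\sum_lG_{k-t}(i-l)\,\xi_l(t). \tag{23}$$

The standard binomial bound $\max_lG_k(l)\le C(1+ak)^{-1/2}$ gives $\sum_{k<n}\sum_lG_k(l)^2\le U:=C\sqrt{n/a}$.

The variables $\xi_l(t)$ and $\xi_{l'}(t)$ are conditionally independent when $|l-l'|\ge2$. For deterministic coefficients, therefore, $E(\sum_l\phi_l\xi_l(t))^2\le3\sum_l\phi_l^2E\xi_l(t)^2$. Let $|\cdot|$ be Euclidean length and put $Q=\sum_{t=1}^nE|\boldsymbol\xi(t)|^2$, which is finite. From (23),

$$\sum_{k<n}E|\mathbf e(k)|^2\le U(n^4+3a^2Q).$$

Since $Y(\mathbf w)=(4\mathbf I+\mathcal X)\mathbf e+5\mathbf w^*$, we also have $E|\boldsymbol\xi(t)|^2\le C(E|\mathbf e(t-1)|^2+n^3)$. Thus $Q\le CUn^4+Ca^2UQ$. As $a^2U\le Cc_0^{3/2}$ is small, $Q\le CUn^4$.

Set $W_i=an^{-2}\sum_{k=\nu}^{n-1}w_i(k)$. The number $aG_k(i-1)$ is the probability that success $i$ occurs at trial $k+1$. In particular, $a\sum_kG_k(l)\le1$ for every $l$. It follows from (23) that, for small $c_0$,

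$$0\le EW_i-P(B_\nu<i\le B_n)\le a,\qquad\operatorname{Var}W_i\le\frac{3a^2Q}{n^4}\le10^{-3}.$$

Choose $i=\lfloor an-4\sqrt{an}\rfloor$ and $j=\lceil an+4\sqrt{an}\rceil$. For large $n$, Chebyshev's inequality for $B_\nu$ and $B_n$ gives $EW_i\ge7/8$ and $EW_j\le1/8$. A second application gives $W_i\ge3/4$ and $W_j\le1/4$ with probability greater than $1/2$.

Finally, $\tilde w_{l-1}\le T_l(\tilde{\mathbf w})\le(1+\mathcal E)\tilde w_l$ for each $l\ge2$. On that event $3\le(1+\mathcal E)^{j-i}$, and so

$$\mathcal E\ge\frac{\ln3}{8\sqrt{an}+2}\ge c\,n^{-1/3}.$$

*Case 2: $a>c_0n^{-1/3}$.* We use a fractional moment estimate, with constants that may depend on $m$. Take one pair with load $\rho=1-1/n$ and $\mathbf w(0)=\mathbf 1$. Put $V_k=w_1(k)+w_2(k)$. Then $V_k=\bar V(1+\alpha\zeta)$, where

$$\bar V=(1-a/n)V_{k-1}+2a,\qquad\alpha=\frac{a\big((4+\rho)V_{k-1}+2\big)}{\bar V}\in[a,1],$$

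and $\zeta$ is a convex combination of $Z_1(k)-1$ and $Z_2(k)-1$ with $\mathcal F_{k-1}$-measurable weights.

Squares of centered jointly Gaussian variables have nonnegative covariance. Conditionally on $\mathcal F_{k-1}$, therefore, $E\zeta=0$, $E\zeta^2\ge1/m$ and $E\zeta^4\le60$. By Cauchy–Schwarz, $E[\zeta^2/(1+|\zeta|)^2]$ is bounded below by a positive constant. For $p=1-1/\ln n$, Taylor's formula gives

$$(1+\alpha\zeta)^p\le1+p\alpha\zeta-\frac{p(1-p)}2\,\frac{a^2\zeta^2}{(1+|\zeta|)^2}.$$

Using the subadditivity of $x\mapsto x^p$, we obtain

$$EV_k^p\le\Big(1-\frac{c'a^2}{\ln n}\Big)\big(EV_{k-1}^p+(2a)^p\big).$$

Since $a^{p-1}\le e$, this yields $EV_k^p\le C\ln n/a$ for all $k$. By subadditivity again and Markov's inequality, with probability at least $1/2$,

$$\sum_{k<n}V_k\le(2Cn\ln n/a)^{1/p}\le C'n\ln n/a.$$

The last step holds because the base is at most $n^2$ and $1/p-1\le2/\ln n$. On this event $\tilde V=\tilde w_1+\tilde w_2\le2C'\ln n/a$. Adding the residuals of the two users gives

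$$\mathcal E\ge\frac2{\tilde V}-\frac1n\ge c\,n^{-1/3}/\ln n .\qquad∎$$

On the same networks, take our algorithm with no resets, $g=5$, $\delta=1/n$ and a power of two $\nu\in(n/4,n/2]$. Theorem 1 gives $\mathcal E=O(n^{-1/2}\ln^{3/2}n)$ with probability at least $1-1/n$. The improvement over fixed-step averaging is thus a power of $n$.

## VII. CONCLUSIONS

Anchoring in decibels and averaging in watts give a distributed power control algorithm whose worst-user SIR error decays as $n^{-1/2}$, up to logarithmic factors, with no lower bound required on the feasibility margin. With sparse resets and a long averaging window, it also attains the Polyak–Juditsky mean-square limit. Among controllers with a fixed power range, the exponent cannot be improved, and fixed-step averaging does not attain it uniformly.

The results assume static gains, sub-Gaussian symbols and perfect decision feedback. The absolute constants in Theorem 1 are very large, so it establishes a scaling law and does not provide a practical tuning rule. We have not shown that its dependence on $L$ or $g$ is optimal.
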